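# Exact Pareto Laws and a Phase Transition for Prices in Preferential Attachment Economies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the upper tail of equilibrium prices in the one-good network economy of Kakade, Kearns, Ortiz, Pemantle and Suri, with unit budgets and supplies. Each of $n$ buyers links to $\nu$ sellers by preferential attachment, mixed with a proportion $\alpha<1$ of uniform choice. If $\alpha\nu^2<1$, then almost surely the proportion of sellers with price above $w$ is asymptotic to an explicit constant times $w^{-1/\gamma}$, for $1\ll w\ll n^\gamma$, where $\gamma=(1-\alpha\nu^2)/(1+\nu)$. For $\nu\ge2$ this decays faster than the known upper bound. If $\alpha\nu^2\ge1$, the highest price is bounded in probability. We also find the order of the ratio of the highest to the lowest price for all $\alpha<1$ and $\nu$, which proves their conjecture on price variation.

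## 1 Introduction

In a classical exchange market each good has one price. When trade is confined to the edges of a network, as in Kakade et al. [2004a], identical sellers can command very different prices. It is natural to ask whether network structure and rational trade together account for Pareto's law of wealth.

Kakade et al. [2004b] studied this question on a bipartite version of the preferential attachment graph of Barabási and Albert [1999]. Their frontier theorem bounds a seller's price by his degree. From it they derived that the proportion of prices above $w$ is $O(w^{-1/\beta})$, where $\beta=(1-\alpha)\nu/(1+\nu)$ (their Theorem 2). They also bounded the ratio of the extreme prices from below when $\alpha(\nu^2+1)<1$ (their Theorem 3). They left open a lower bound on the price distribution, and conjectured, in discussing $\alpha=0$, that their bound on the ratio is tight. We know of no later work that settles either question.

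The closest later results concern the *balanced loads* of Hajek [1990], which coincide with these prices. Anantharam and Salez [2016] proved that the load distribution is continuous under local weak convergence, and found the maximum load in configuration models with light tails. Delgosha and Anantharam [2017] extended this to hypergraphs. Demaine et al. [2014] bounded subgraph densities in Chung–Lu graphs whose degree exponent is at least three. These results do not give the price tail or the extreme prices under preferential attachment.

In this paper we answer both questions for every $\alpha<1$ and every $\nu$. When $\alpha\nu^2<1$ we find the asymptotic value of each of the top $o(n)$ prices. This yields a Pareto law with its exact constant, and shows that the exponent $1/\beta$ is correct only for $\nu=1$. When $\alpha\nu^2\ge1$ there is no Pareto tail at all, although the degrees still have one.

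Our main tool is an estimate, uniform over all sets of sellers, for the number of buyers who have no supplier outside the set. Kakade et al. [2004b] counted such buyers for one set, the first $\nu$ sellers, and the exponent $\gamma$ is implicit in their count. We obtain the degree statistics from the embedding method of Athreya and Karlin [1968], which Athreya et al. [2007] and Wang and Resnick [2017] applied to preferential attachment. We adapt it to sampling without replacement.

## 2 Market Economies on Networks

Let $G$ be a bipartite graph on $n$ buyers and $n$ sellers, with no isolated vertex. Every buyer has one unit of money, and every seller has one unit of the same divisible good. At an *equilibrium*, each buyer spends all her money at her cheapest neighbors, and each seller sells his whole unit. Thus the price $p_j$ of seller $j$ is also his revenue. Equilibrium prices exist, are positive and are unique (Gale [1960]). Their average is 1.

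We list the prices as $p_{\max}=p_{(1)}\ge\dots\ge p_{(n)}=p_{\min}$, and let $N_n(w)$ be the number of prices greater than $w$.

A buyer is *captive* to a set $S$ of sellers if all her neighbors lie in $S$. We write $c(S)$ for the number of such buyers. The function $c$ determines the prices through the density decomposition of Fujishige [1980]. Chan and Xue [2024] give an account of this correspondence and of its symmetry between buyers and sellers. Lemma 7 proves the parts that we need.

## 3 Generative Models for Social Networks

We allow several links on both sides of the market, so that one argument covers both the highest and the lowest prices. Fix integers $\mu,\nu\ge1$ and a real number $0\le\alpha<1$.

The graph $G_1$ is a single edge. Suppose $G_t$ has $t$ buyers, $t$ sellers and $M_t$ edges, and let $d_t(j)$ be the degree of seller $j$. Buyer $t+1$ draws sellers independently from the distribution
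$$q_t(j)=(1-\alpha)\frac{d_t(j)}{M_t}+\frac{\alpha}{t},\qquad j\le t,$$
discarding repeats, until she has $\min(\nu,t)$ of them. Independently, seller $t+1$ chooses $\min(\mu,t)$ of the first $t$ buyers by the same rule. Adding these links gives $G_{t+1}$.

The case $\mu=1$ is the *bipartite $(\alpha,\nu)$-model* of Kakade et al. [2004b]. The minima only specify the first few steps.

Our results use the constants
$$\theta=\frac{1-\alpha}{\mu+\nu},\qquad a=\frac{\alpha}{\theta},\qquad \beta=\nu\theta,\qquad \gamma=1-\nu(1-\beta),\qquad \lambda=\mu(\alpha+\beta),$$
and, when $\gamma>0$,
$$K=\frac{\Gamma(\mu+a+1/\beta)}{\Gamma(\mu+a)},\qquad \kappa=\frac{1-\gamma}{\gamma+\lambda}\left(\frac{\theta K^{\beta}}{1-\beta}\right)^{\nu}.$$
A prime, as in $\gamma'$, means that $\mu$ and $\nu$ are exchanged. In particular,
$$\gamma=\frac{1-\alpha\nu^2}{1+\nu}\quad\text{and}\quad\gamma'=\frac{1-\alpha}{1+\nu}\qquad\text{when }\mu=1.$$

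## 4 Economics of the Network: Theory

All statements concern the prices in $G_n$ as $n\to\infty$, with $\mu$, $\nu$ and $\alpha<1$ fixed. The proofs are in the Appendix.

**Theorem 1** *(Pareto Law) Suppose $\gamma>0$. Almost surely the following hold.*

*(a) There is a random positive sequence $\psi_k\sim\kappa k^{-\gamma}$ such that, for every sequence $k_n=o(n)$,*
$$\max_{k\le k_n}\left|\frac{p_{(k)}}{\psi_k\,n^{\gamma}}-1\right|\to0.$$

*(b) For every sequence $w_n\to\infty$ with $w_n=o(n^\gamma)$,*
$$\frac{N_n(w_n)}{n}\sim\left(\frac{\kappa}{w_n}\right)^{1/\gamma}.$$

The proof gives $\psi_k$ explicitly in terms of the limits $\lim_n d_n(j)/n^\beta$.

Since $\beta-\gamma=(\nu-1)(1-\beta)$, prices have a lighter tail than degrees as soon as buyers have a choice. Degree nevertheless identifies almost all the rich sellers. The next theorem replaces the frontier bound $p_j\le d_n(j)$ by an asymptotic conversion from degree to price.

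**Theorem 2** *(Price and Degree) Suppose $\gamma>0$. Almost surely, for every sequence $z_n\to\infty$ with $z_n=o(n^\beta)$, the sets*
$$D_n=\{j:d_n(j)>z_n\},\qquad P_n=\{j:p_j>\kappa K^{-\gamma}z_n^{\gamma/\beta}\}$$
*satisfy $|D_n|\sim Knz_n^{-1/\beta}$ and $|D_n\triangle P_n|=o(|D_n|)$.*

When $\gamma$ reaches zero the tail disappears. We call a sequence of random variables *tight* if it is bounded in probability.

**Theorem 3** *(Bounded Prices) Suppose $\gamma\le0$. There is a constant $w_0=w_0(\alpha,\mu,\nu)$ with the following properties.*

*(a) If $\gamma<0$, then $\Pr(p_{\max}\le w_0)\to1$.*

*(b) If $\gamma=0$, then $N_n(w_0)$ and $p_{\max}$ are tight, but $\liminf_n\Pr(p_{\max}>w)>0$ for every $w$.*

Our last theorem brings in the poorest sellers. Write $y_+=\max(y,0)$.

**Theorem 4** *(Price Variation) Let $V_n=n^{-\gamma_+-\gamma'_+}\,p_{\max}/p_{\min}$.*

*(a) Both $V_n$ and $1/V_n$ are tight. If $\gamma,\gamma'>0$, then $V_n$ converges almost surely to a finite positive limit.*

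*(b) Suppose $\gamma'>0$. Almost surely, for every $w_n\to\infty$ with $w_n=o(n^{\gamma'})$, the proportion of sellers with price below $1/w_n$ is asymptotic to $w_n(\kappa'/w_n)^{1/\gamma'}/(1-\gamma')$.*

In the bipartite $(\alpha,\nu)$-model, the ratio $p_{\max}/p_{\min}$ therefore has exact order
$$n^{\frac{2-\alpha(\nu^2+1)}{1+\nu}}\quad\text{if }\alpha\nu^2<1,\qquad\qquad n^{\frac{1-\alpha}{1+\nu}}\quad\text{if }\alpha\nu^2\ge1.$$
The first formula proves the conjecture of Kakade et al. [2004b], on a range of parameters that contains the range of their lower bound.

## 5 Economics of the Network: Examples

**Pure preferential attachment.** Take $\alpha=0$ and $\mu=1$. The entries for this paper are asymptotic, in the sense of Theorems 1, 2 and 4.

| | Earlier tail bound | Proportion above $w$ | Price at degree $d$ | Order of $p_{\max}/p_{\min}$ |
|---|---|---|---|---|
| $\nu=1$ | $O(w^{-2})$ | $\frac12w^{-2}$ | $\frac12d$ | $n$ |
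| $\nu=2$ | $O(w^{-3/2})$ | $\frac{3\pi^2}{32}w^{-3}$ | $\frac12\sqrt{\pi d}$ | $n^{2/3}$ |

For general $\nu$ the tail exponent is $\nu+1$, where the earlier bound has $1+1/\nu$.

**Choice on both sides.** If $\mu,\nu\ge2$, then $\gamma\le(2-\nu)/(2+\nu)\le0$, and likewise $\gamma'\le0$. The price ratio is then tight for every $\alpha<1$, even though the largest degrees grow as powers of $n$.

**Local computation.** Consider a tree with a seller frontier in which every buyer has at least two neighbors. Counting edges gives $c(S)\le|S|-1$ for nonempty $S$, so all prices in the induced economy are below 1. The frontier theorem applied to such neighborhoods cannot detect the Pareto tail. This is why we work with sets of sellers spread across the graph.

We do not determine the price distribution at fixed $w$, the best $w_0$, or rates of convergence.

## 6 Appendix

We first establish the statistical properties of the network and then turn to prices. Throughout, $[n]=\{1,\dots,n\}$ and $y(S)=\sum_{j\in S}y(j)$.

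### 6.1 Statistics of the Network

Let $A_t$ be the set of sellers chosen by buyer $t+1$. The number $M_t$ is nonrandom, and $0\le(\mu+\nu)t-M_t=O(1)$. A seller's degree is his nonrandom degree on arrival plus the number of buyers who have chosen him, and symmetrically for buyers. Hence *the buyers' choices and the sellers' choices are independent processes*. Let $\mathcal F_t$ be generated by $A_1,\dots,A_{t-1}$ together with all choices ever made by sellers.

Put $x_t(j)=t^{-\beta}(d_t(j)+a)$ for $j\le t$, and $x_t(j)=q_t(j)=0$ for $j>t$. On $[t]$, the probability $q_t(j)$ is proportional to $d_t(j)+a_t$, where $a_t=\alpha M_t/((1-\alpha)t)$ and $0\le a-a_t=O(1/t)$. Thus
$$q_t(j)=(1+O(1/t))\,\theta\,t^{\beta-1}x_t(j).\tag{1}$$

Let $\Delta_t=\max_jd_t(j)\le t$ and $\bar q_t=\max_jq_t(j)$. Then $\nu\bar q_t=\beta\Delta_t/t+O(1/t)$. Since $\beta<1$, we can fix a nonrandom $t_0\ge\max(\mu,\nu)$ such that $\nu\bar q_t\le(1+\beta)/2$ for all $t\ge t_0$. For such $t$ and any set $A$ of $\nu$ sellers, summing over the orders in which $A$ can be drawn gives
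$$\nu!\prod_{j\in A}q_t(j)\ \le\ \Pr(A_t=A\mid\mathcal F_t)\ \le\ (1-\nu\bar q_t)^{-\nu}\,\nu!\prod_{j\in A}q_t(j).\tag{2}$$

For $t_0\le t<n$, let $U_t=U_t^{(n)}$ be the indicator that no seller in $G_n$ has chosen buyer $t+1$. If $U_t=1$, her neighborhood is exactly $A_t$. Each $U_t$ is $\mathcal F_1$-measurable.

**Lemma 5** *Let $0<b<1$, and let $\zeta_j\ge0$ be i.i.d. with $0<m=\mathbf E\zeta_1^{1/b}<\infty$. Almost surely the $k$th largest term of $(\zeta_jj^{-b})_{j\ge1}$ is asymptotic to $(m/k)^b$, and so the $k$ largest terms have sum asymptotic to $m^bk^{1-b}/(1-b)$. This remains true if finitely many terms are changed, or if the terms are multiplied by factors tending to 1.*

**Proof:** The number of terms above $y^{-b}$ is $\sum_j\mathbf 1\{j<y\zeta_j^{1/b}\}$. This is a sum of independent indicators with mean $my+O(1)$. Chebyshev's inequality and Borel–Cantelli along $y=1,4,9,\dots$, followed by monotonicity in $y$, show that it is almost surely asymptotic to $my$. Inverting gives the claim. The two modifications do not change the asymptotic count. □

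**Lemma 6** *Let $x^*(j)=\sup_tx_t(j)$. Almost surely $\Delta_t=o(t)$, and the following hold.*

*(a) For every $j$, $x_t(j)\to W_j\in(0,\infty)$. The $k$th largest of these limits satisfies $W_{(k)}\sim(K/k)^\beta$.*

*(b) There are finite random variables $R_k$, with $\limsup_kR_k$ at most a nonrandom constant, such that for all $|S|=k$ and $J\ge1$,*
$$x^*(S\cap[J,\infty))\le R_k\,k^{1-\beta}\min(1,k/J)^{\beta/2}.$$

*(c) For every $\varepsilon>0$ there is $\delta>0$ such that every set $S$ of positive integers with $|S|\le\delta t$ satisfies*
$$\sum_{j\in S}|x_t(j)-W_j|\le\varepsilon|S|^{1-\beta}.$$

*(d) For $0<u<1$ and $f$ continuous on $[u,1]$,*
$$\frac1n\sum_{un\le t<n}U_tf(t/n)\to\int_u^1y^\lambda f(y)\,dy.$$

*In addition, $\mathbf EU_t\le(2t/n)^\beta$.*

**Proof:** *The maximum degree.* For $t\ge t_0$,
$$\Pr(j\notin A_t\mid\mathcal F_t)\ge\prod_{l=0}^{\nu-1}\Big(1-\frac{\bar q_t}{1-l\bar q_t}\Big)=1-\nu\bar q_t.$$
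Apply Azuma's inequality, a union bound over $j\le t$, and Borel–Cantelli. Almost surely,
$$\Delta_t\le\beta\sum_{s<t}\Delta_s/s+O(t^{2/3}).$$
So $\limsup\Delta_t/t\le\beta\limsup\Delta_t/t$, which forces $\Delta_t=o(t)$.

*An embedding.* Give each seller $j$ an independent birth process $Y_j$. It starts at his degree on arrival, which is $\mu$ for $j>\mu$, and jumps from $y$ to $y+1$ at rate $y+a$. We use the standard facts that $Y_j(s)-Y_j(0)$ is negative binomial, and that
$$Z_j(s)=e^{-s}(Y_j(s)+a)$$
is a martingale, bounded in every $L^p$, whose almost sure limit $\xi_j$ is Gamma with shape $Y_j(0)+a$ and scale 1. By Doob's inequality $\xi_j^*=\sup_sZ_j(s)$ has all moments. In particular $\max_{j\le t}\xi_j^*=t^{o(1)}$ almost surely.

Each $Y_j$ runs on its own clock, started when $j$ arrives. Round $t$ begins at real time $\tau_t$, with $\tau_1=0$, and produces $A_t$. During it, the clock of each $j\le t$ runs at speed $(d_t(j)+a_t)/(d_t(j)+a)\le1$. When $Y_j$ jumps, we put $j$ in $A_t$ and stop his clock for the rest of the round. The round ends after $\min(\nu,t)$ jumps.

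A running seller jumps at rate $d_t(j)+a_t$. By lack of memory, the sets $A_t$ have the correct law. If $s_j(t)$ is the reading of clock $j$ at time $\tau_t$, then $d_t(j)=Y_j(s_j(t))$.

*The clocks.* Throughout round $t\ge t_0$ the total jump rate is $M_t/(1-\alpha)-O(\Delta_t)=t/\theta+O(\Delta_t)$. Hence
$$\tau_{t+1}-\tau_t=\frac\theta t\big(1+O(\Delta_t/t)\big)E_t,$$
where the $E_t$ are i.i.d., each a sum of $\nu$ independent standard exponentials. Almost surely $\sum_t(E_t-\nu)/t$ converges and $E_t=O(\log t)$.

It follows first that $\tau_t\sim\beta\log t$. Since $d_t(j)\le\xi_j^*e^{\tau_t}$, we get $\Delta_t\le t^{\beta+o(1)}$. The errors $O(\Delta_tE_t/t^2)$ are then summable, so $\tau_t-\beta\log t$ converges.

In round $t$, clock $j$ falls behind real time by at most
$$(\tau_{t+1}-\tau_t)\big(O(1/t)+\mathbf 1\{j\in A_t\}\big).$$
Over the rounds $T\le t<2T$ this totals $O(\Delta_{2T}T^{-1}\log T)\le T^{\beta-1+o(1)}$, uniformly in $j$. Summing over dyadic $T$, the total lag of clock $j$ is finite and tends to 0 as $j\to\infty$. Therefore
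$$s_j(t)=\beta\log(t/j)+\epsilon_{j,t},\qquad x_t(j)=e^{\epsilon_{j,t}}Z_j(s_j(t))\,j^{-\beta}\qquad(t\ge j).\tag{3}$$
Here $\epsilon_{j,t}$ has a finite limit $\epsilon_{j,\infty}$ for each $j$, and $\epsilon_j:=\sup_{t\ge j}|\epsilon_{j,t}|\to0$ as $j\to\infty$.

*Part (a).* By (3), $W_j=e^{\epsilon_{j,\infty}}\xi_jj^{-\beta}$. Apply Lemma 5, noting that $\mathbf E\xi_j^{1/\beta}=\Gamma(\mu+a+1/\beta)/\Gamma(\mu+a)=K$ for $j>\mu$.

*Part (b).* By (3), $x^*(j)\le e^{\epsilon_j}\xi_j^*j^{-\beta}$. For $b\in\{\beta,\beta/2\}$, take the sum of the $k$ largest terms of $(e^{\epsilon_j}\xi_j^*j^{-b})_j$ and divide it by $k^{1-b}$. Let $R_k$ be the larger of the two results. By Lemma 5, $R_k$ converges to a nonrandom constant.

The choice $b=\beta$ gives $x^*(S)\le R_kk^{1-\beta}$. The choice $b=\beta/2$ gives $x^*(S\cap[J,\infty))\le J^{-\beta/2}R_kk^{1-\beta/2}$.

*Part (c).* For $s\ge1$ put $\zeta_j=\sup_{r\ge s}|Z_j(r)-\xi_j|+\xi_j^*/s$. By dominated convergence, $\mathbf E\zeta_j^{1/\beta}\to0$ as $s\to\infty$. By Lemma 5 we can fix $s$ so that, for all large $k$, the $k$ largest terms $\zeta_jj^{-\beta}$ sum to at most $\varepsilon k^{1-\beta}$.

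These terms tend to zero. So for some $J$, the same bound holds for *all* $k$ among the indices $j\ge J$. Increase $J$ so that $2(e^{\epsilon_j}-1)\le1/s$ for $j\ge J$, and put $\rho=e^{-(s+1)/\beta}$.

Let $k=|S|\le\delta t$, and split $S$ into three parts.

- If $J\le j\le\rho t$, then (3) gives $s_j(t)\ge s$ and $|x_t(j)-W_j|\le\zeta_jj^{-\beta}$. These indices contribute at most $\varepsilon k^{1-\beta}$.
- The indices $j<J$ contribute at most $\varepsilon$ once $t$ is large. This holds for small $\delta$, because $t\ge1/\delta$.
- For $j>\rho t$ use $|x_t(j)-W_j|\le x^*(j)$. By (b), these indices contribute at most $R_kk^{1-\beta}(\delta/\rho)^{\beta/2}$.

For small $\delta$ the total is at most $3\varepsilon k^{1-\beta}$, which suffices.

*Part (d).* Make the same construction independently for the buyers. The first jump times of the buyers $i>\nu$ are i.i.d. exponentials of rate $\nu+a$. We have $U_t=1$ exactly when the first jump time of buyer $t+1$ exceeds her clock reading in $G_n$. By (3), that reading is $\mu\theta\log(n/t)+o(1)$, uniformly for $un\le t<n$.

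Now $(\nu+a)\mu\theta=\lambda$. Split $[un,n)$ into blocks of length a small multiple of $n$, and apply the strong law on each block. This gives the limit.

Finally, as long as buyer $t+1$ is unchosen, the first draw of seller $s+1$ selects her with probability $(1-\alpha)\nu/M_s+\alpha/s\ge\beta/s$. So $\mathbf EU_t\le\prod_{s=t+1}^{n-1}(1-\beta/s)\le(2t/n)^\beta$. □

### 6.2 Economics of the Network

Let $T_n(k)=\sum_{l\le k}p_{(l)}$, with $T_n(k)=n$ for $k\ge n$. For any finite set $S$ of positive integers, let $c(S)=c(S\cap[n])$.

**Lemma 7** *(a) $T_n$ is the least concave majorant of $k\mapsto\max_{|S|=k}c(S)$. If $S=\{j:p_j>w\}$, then $c(S)=T_n(|S|)$.*

*(b) If $S=\{j:p_j>w\}$ and $Q\subseteq S$, then at least $w|Q|$ buyers are captive to $S$ and have a neighbor in $Q$.*

*(c) Let $u_i$ be the amount of the good bought by buyer $i$. Then $(u_i)$ is the equilibrium price vector when the roles of buyers and sellers are exchanged. Moreover $\max_iu_i=1/p_{\min}$, and the number of sellers with $p_j<1/w$ equals $\sum_{i:u_i>w}u_i$.*

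**Proof:** Buyers captive to $S$ spend all their money in $S$, so $c(S)\le\sum_{j\in S}p_j\le T_n(|S|)$. If $S=\{j:p_j>w\}$, every buyer who spends anything in $S$ is captive to $S$. This gives equality, and also (b). The function $T_n$ is concave, and it bends only at the sizes of such sets. This proves (a).

For (c), note that $u_i=1/\min_{j\sim i}p_j$. Let each seller pay each buyer the amount of the good that she bought from him. He pays 1 in total, and she receives $u_i$. If $j$ pays $i$, then $u_i=1/p_j\le u_{i'}$ for every neighbor $i'$ of $j$. So this is an equilibrium of the reversed economy. The remaining claims follow because $u_i=1/p_j$ whenever $i$ and $j$ trade. □

Define
$$c^\circ(S)=\sum_{t=t_0}^{n-1}U_t\mathbf 1\{A_t\subseteq S\},\qquad \Lambda(S)=\sum_{t=t_0}^{n-1}U_t\Pr(A_t\subseteq S\mid\mathcal F_t).$$
A captive buyer missed by $c^\circ(S)$ is among the first $t_0$ buyers or was chosen by a seller in $S$. Hence
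$$0\le c(S)-c^\circ(S)\le(\mu+t_0)|S|.\tag{4}$$
For any nonrandom real function $h$ on sets of sellers, successive conditioning and $1+y\le e^y$ give
$$\mathbf E\exp\Big(\sum_{t=t_0}^{n-1}U_t\Big(h(A_t)-\mathbf E\big[e^{h(A_t)}-1\,\big|\,\mathcal F_t\big]\Big)\Big)\le1.\tag{5}$$

Let $\sigma(y,S)$ be the sum of $y(j_1)\cdots y(j_\nu)$ over all ordered $\nu$-tuples of distinct elements of $S$. When $\gamma>0$, put
$$\Psi(S)=\frac{\theta^\nu}{\gamma+\lambda}\,\sigma(W,S).$$
The next lemma is the uniform estimate on which Theorems 1 and 2 rest.

**Lemma 8** *Suppose $\gamma>0$. Almost surely, for every $\varepsilon>0$ there is $B<\infty$ such that, for all large $n$ and all finite $S$,*
$$|c(S)-n^\gamma\Psi(S)|\le\varepsilon n^\gamma|S|^{1-\gamma}+B|S|.$$

**Proof:** Let $k=|S|\ge1$ and let $\varepsilon\in(0,1)$ be rational. Constants $C$ may depend on the realization, but not on $n$, $S$ or $\varepsilon$. Recall that $\nu(1-\beta)=1-\gamma$.

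By (1), (2) and Lemma 6(b), uniformly in $S$,
$$\Pr(A_t\subseteq S\mid\mathcal F_t)=(1+o(1))\,\theta^\nu t^{\gamma-1}\sigma(x_t,S)\le Ct^{\gamma-1}k^{1-\gamma},$$
where $o(1)$ refers to $t\to\infty$. In particular, $\Lambda(S)$ and $n^\gamma\Psi(S)$ are both at most $Cn^\gamma k^{1-\gamma}$.

Put $u=\varepsilon^{1/\gamma}$ and take $\delta$ from Lemma 6(c). If $k>\delta un$, then $c(S)\le n$ and $n^\gamma\Psi(S)$ are both at most $Bk$ for a suitable $B$, and we are done. Assume from now on that $k\le\delta un$.

The terms $t<un$ contribute at most $C\varepsilon n^\gamma k^{1-\gamma}$ to $\Lambda(S)$. For $t\ge un$, Lemma 6(b) and (c) give
$$|\sigma(x_t,S)-\sigma(W,S)|\le\nu\,x^*(S)^{\nu-1}\sum_{j\in S}|x_t(j)-W_j|\le C\varepsilon k^{1-\gamma}.$$
By Lemma 6(d),
$$\sum_{un\le t<n}U_tt^{\gamma-1}\sim n^\gamma\,\frac{1-u^{\gamma+\lambda}}{\gamma+\lambda}.$$
Together these show that $|\Lambda(S)-n^\gamma\Psi(S)|\le C\varepsilon n^\gamma k^{1-\gamma}$ for large $n$.

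It remains to compare $c^\circ$ with $\Lambda$. Fix $S\subseteq[n]$ and apply (5) with $h(A)=\pm\varepsilon\mathbf 1\{A\subseteq S\}$. By Markov's inequality, with probability at least $1-2(en/k)^{-4k}$,
$$|c^\circ(S)-\Lambda(S)|\le\varepsilon\Lambda(S)+4\varepsilon^{-1}k\log(en/k).$$
There are at most $(en/k)^k$ sets of size $k$, and $(en/k)^k\ge en$ for $1\le k\le n$. So the probability that some set fails is $O(n^{-2})$, and almost surely none fails for large $n$.

For a suitable $B$ we have $4\varepsilon^{-1}\log(ey)\le\varepsilon y^\gamma+B$ for all $y\ge1$. Hence
$$|c^\circ(S)-\Lambda(S)|\le C\varepsilon n^\gamma k^{1-\gamma}+Bk.$$
This extends to all finite $S$, since the left side depends only on $S\cap[n]$ and the right side increases with $k$. Now use (4) and rescale $\varepsilon$. □

We also need a way to pass from partial sums to individual terms. Let $0<b<1$, and for each $n$ let $y_n(1)\ge y_n(2)\ge\cdots$. Suppose that
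$$\sum_{l\le k}y_n(l)\sim\frac{C\,n^bk^{1-b}}{1-b}$$
along every sequence with $k\to\infty$ and $k=o(n)$. Then
$$y_n(k)\sim C(n/k)^b,\qquad\#\{l:y_n(l)>w\}\sim n(C/w)^{1/b}.\tag{6}$$
The first relation holds along the same sequences, and the second when $w\to\infty$ and $w=o(n^b)$. To see the first, bound $y_n(k)$ by its averages over the $\lceil\varepsilon k\rceil$ preceding and following indices, and let $\varepsilon\to0$. For the second, apply the first at $k=\lceil(1\pm\varepsilon)n(C/w)^{1/b}\rceil$.

**Proof:** (of Theorem 1) Let $F(k)=\max_{|S|=k}\Psi(S)$. The maximum is attained at the $k$ largest weights $W_j$. By Lemma 6(a),
$$\Sigma(k):=\sum_{l\le k}W_{(l)}\sim\frac{K^\beta k^{1-\beta}}{1-\beta}.$$
Bounding the tuples with a repeated index gives
$$0\le W(S)^\nu-\sigma(W,S)\le\binom\nu2W_{(1)}W(S)^{\nu-1}.$$
Therefore
$$F(k)\sim\frac{\theta^\nu}{\gamma+\lambda}\Sigma(k)^\nu\sim\frac{\kappa k^{1-\gamma}}{1-\gamma}.$$

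Let $\widehat F$ be the least concave majorant of $F$ on $\{0,1,\dots\}$, and define
$$\psi_k=\widehat F(k)-\widehat F(k-1).$$
Since $k^{1-\gamma}$ is concave, $\widehat F(k)\sim F(k)$ and $\widehat F(0)=0$. The averaging argument for (6) gives $\psi_k\sim\kappa k^{-\gamma}$. Every $\psi_k$ is positive, because the sequence is nonincreasing.

By Lemma 8, the functions $\max_{|S|=k}c(S)$ and $n^\gamma F(k)$ differ by at most $\varepsilon n^\gamma k^{1-\gamma}+Bk$. This bound is concave in $k$, so their least concave majorants differ by at most the same amount. By Lemma 7(a), for all large $n$ and all $k$,
$$|T_n(k)-n^\gamma\widehat F(k)|\le\varepsilon n^\gamma k^{1-\gamma}+Bk.\tag{7}$$

For fixed $k$, (7) gives $p_{(k)}/n^\gamma\to\psi_k$. If $k\to\infty$ and $k=o(n)$, it gives
$$T_n(k)\sim\frac{\kappa n^\gamma k^{1-\gamma}}{1-\gamma}.\tag{8}$$
Now (6) yields part (b), and also $p_{(k)}\sim\kappa(n/k)^\gamma\sim\psi_kn^\gamma$. Every sequence of ranks has a subsequence that is constant or tends to infinity, so these two cases prove part (a). □

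**Proof:** (of Theorem 2) By Lemma 6(c), whenever $k=o(n)$ the $k$ largest values of $x_n(j)$ have sum $(1+o(1))\Sigma(k)$. Apply (6) to the numbers $d_n(j)+a$. With $k=\lceil Knz_n^{-1/\beta}\rceil$, we get $|D_n|\sim k$. Lemma 6(c) also gives $W(D_n)\sim\Sigma(k)$.

Theorem 1(b) gives $|P_n|\sim k$. By Lemma 7(a) and (8), $c(P_n)\sim n^\gamma F(k)$. Lemma 8 then gives $\Psi(P_n)\sim F(k)$. Since $\sigma(W,P_n)\le W(P_n)^\nu$, it follows that $W(P_n)\ge(1-o(1))\Sigma(k)$.

Pass to a subsequence on which $|D_n\cap P_n|/k\to1-\rho$. Then $|D_n\cup P_n|/k\to1+\rho$. We have
$$W(D_n)+W(P_n)\le\Sigma(|D_n\cap P_n|)+\Sigma(|D_n\cup P_n|).$$
Dividing by $\Sigma(k)$ gives $2\le(1-\rho)^{1-\beta}+(1+\rho)^{1-\beta}$. Strict concavity forces $\rho=0$. □

For Theorem 3, a plain union bound over sets of sellers is too weak at $\gamma=0$. We weight each captive buyer by the arrival time of her youngest supplier.

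**Proof:** (of Theorem 3) In this proof all constants are nonrandom. Let $L=w-\mu-t_0$, and assume $L\ge8/\beta$.

*A property of the rich sellers.* Let $S=\{j:p_j>w\}$, and suppose $Q=S\cap[J,\infty)$ is nonempty. By Lemma 7(b), at least $w|Q|$ buyers captive to $S$ have a neighbor in $Q$. Discard the first $t_0$ buyers.

If one of the remaining buyers has been chosen by a seller, then her neighbor of largest index is a seller who chose her, and he lies in $Q$. At most $\mu|Q|$ buyers are of this kind. So at least $L|Q|$ indices $t$ satisfy $U_t=1$, $A_t\subseteq S$ and $\max A_t\ge J$.

A nonnegative nondecreasing function $g$ is a nonnegative combination of the indicators $\mathbf 1\{j\ge J\}$. Hence, for every such $g$,
$$\sum_tU_t\mathbf 1\{A_t\subseteq S\}\,g(\max A_t)\ \ge\ L\,g(S).\tag{9}$$

*Conditional probabilities.* Now fix any $S\subseteq[n]$ with $|S|=k$. By (1), (2) and Lemma 6(b),
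$$\begin{aligned}\Pr(A_t\subseteq S,\ \max A_t\ge J\mid\mathcal F_t)&\le C\,q_t(S\cap[J,\infty))\,q_t(S)^{\nu-1}\\&\le C'R_k^\nu\,(k/t)^{1-\gamma}\min(1,k/J)^{\beta/2}.\end{aligned}$$
Put $\eta=\min(-\gamma,\beta/2)\ge0$. For $t\ge k$ we may replace the exponent $1-\gamma$ by $1+\eta$. For $t<k$, the probability is zero if $J>k$, and otherwise it is at most $1\le(k/t)^{1+\eta}$. Summing over $t$ gives
$$\sum_tU_t\Pr(A_t\subseteq S,\ \max A_t\ge J\mid\mathcal F_t)\le k\,m_k\min(1,k/J)^{\beta/2},\tag{10}$$
where
$$m_k=(1+C'R_k^\nu)(k/n)^\eta H_n,\qquad H_n=\sum_{t=t_0}^{n-1}\frac{U_t}{t}\Big(\frac nt\Big)^\eta.$$

The terms $t<un$ of $H_n$ have total expectation $O(u^{\beta-\eta})$, by the bound on $\mathbf EU_t$. The other terms have sum converging to $\int_u^1y^{\lambda-\eta-1}dy$, by Lemma 6(d). Thus $H_n\to1/(\lambda-\eta)$ in probability.

*The union bound.* For $s\ge0$ take
$$g(j)=s+\tfrac\beta4\log\max(1,j/k),\qquad h(A)=\mathbf 1\{A\subseteq S\}\,g(\max A).$$
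Split the range of $\max A_t$ at $k,2k,4k,\dots$ and use (10). This gives
$$\sum_tU_t\,\mathbf E[e^{h(A_t)}-1\mid\mathcal F_t]\le e^skm_k\Big(1+\sum_{r\ge0}2^{(r+1)\beta/4-r\beta/2}\Big)=C_1e^skm_k.$$
Let $m>0$ be nonrandom. By (5) and Markov's inequality, the probability that our fixed $S$ satisfies (9) while $m_k\le m$ is at most $\exp(C_1e^smk-Lg(S))$.

Since $L\beta/4\ge2$, we have $\sum_{j\ge1}e^{-Lg(j)}\le2ke^{-Ls}$. Hence
$$\sum_{|S|=k}e^{-Lg(S)}\le\frac{(2ke^{-Ls})^k}{k!}\le(2e^{1-Ls})^k.$$
The set of sellers with price above $w$ always satisfies (9). We conclude that, for $k\ge1$,
$$\Pr\big(N_n(w)=k,\ m_k\le m\big)\le\big(2\exp(1-Ls+C_1e^sm)\big)^k.\tag{11}$$

*Consequences.* By Lemma 6(b) and the convergence of $H_n$, there is a constant $m_0$ such that
$$\lim_{k_0\to\infty}\limsup_{n\to\infty}\Pr\Big(\max_{k_0\le k\le n}m_k>m_0\Big)=0.$$
Take $s=1$ and $m=m_0$. Choose $w_0$ so that $L\ge8/\beta$ and the right side of (11) is at most $2^{-k}$. Summing over $k\ge k_0$ shows that $N_n(w_0)$ is tight.

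The variable $\max_{k\le n}m_k$ is also tight. Take $s=1$, choose $m$ large and then $w$ large, and sum (11) over $k\ge1$. This shows that $p_{\max}$ is tight.

If $\gamma<0$, then $\eta>0$, so $m_k\to0$ in probability for each fixed $k$. Taking $m=e^{-s}$ in (11) gives
$$\limsup_n\Pr(N_n(w_0)=k)\le(2e^{1+C_1-Ls})^k$$
for every $s$. The limit is therefore zero for each $k\ge1$. Together with the tightness of $N_n(w_0)$, this proves (a).

Finally let $\gamma=0$ and $r=\lceil n/2\rceil$. By Lemma 6(a) and (d), there is $\varepsilon>0$ such that the $\mathcal F_r$-measurable event
$$\min_{j\le\nu}x_r(j)\ge\varepsilon,\qquad\sum_{t=r}^{n-1}U_t\ge\varepsilon n$$
has probability at least $1/2$ for large $n$. Degrees never decrease. So on this event, (1) and (2) give $\Pr(A_t=[\nu]\mid\mathcal F_t)\ge c_0/n$ for $r\le t<n$, with a constant $c_0>0$.

Conditionally on the event, $c([\nu])$ thus stochastically dominates a binomial variable with parameters $\lceil\varepsilon n\rceil$ and $c_0/n$. That variable converges in law to a Poisson variable with positive mean. Since $p_{\max}\ge c([\nu])/\nu$, part (b) follows. □

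**Proof:** (of Theorem 4) If $\gamma>0$, Theorem 1 gives $p_{\max}/n^\gamma\to\psi_1\in(0,\infty)$ almost surely. If $\gamma\le0$, then $p_{\max}$ is at least 1 and is tight by Theorem 3.

Exchanging buyers and sellers produces the same model with $\mu$ and $\nu$ exchanged. By Lemma 7(c), the same statements therefore hold for $1/p_{\min}$, with $\gamma'$ in place of $\gamma$. Multiplying proves (a).

For (b), let $k$ be the number of buyers with $u_i>w_n$. Theorem 1(b), applied to the reversed economy, gives $k\sim n(\kappa'/w_n)^{1/\gamma'}$. By Lemma 7(c) and (8), the number of sellers with price below $1/w_n$ is
$$\sum_{i:u_i>w_n}u_i\ \sim\ \frac{\kappa'n^{\gamma'}k^{1-\gamma'}}{1-\gamma'}\ \sim\ \frac{k\,w_n}{1-\gamma'}.$$
Dividing by $n$ completes the proof. □
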